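# Robust Stability under Unstructured Real Time-Varying Perturbations Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Semidefinite programming duality gives an exact test for the stability of $\dot x=(A+\Delta)x$ under complex norm-bounded perturbations. We show that no exact test exists when the perturbation is real and time-varying, even if it has no structure at all. There is a fixed $N$ such that no algorithm decides, for a rational $N\times N$ matrix $A$, whether $\dot x=(A+\Delta(t))x$ is exponentially stable for every real $\Delta$ with $\sup_t\|\Delta(t)\|<1$. The same holds for global asymptotic stability of $\dot x=Ax+\phi(x)$ under all smooth time-invariant nonlinearities of gain less than one. The results concern the exact threshold and do not rule out approximation of the stability radius. The proof encodes many polynomial equations in one quadratic constraint by giving each equation its own frequency.

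## 1 Introduction

A basic question of robust control is how large a perturbation $\Delta$ a Hurwitz matrix $A$ can tolerate. When only the norm of $\Delta$ is restricted, most versions of the question have exact answers. For complex perturbations, constant or time-varying, the margin is the reciprocal of the $\mathbf H_\infty$ norm of $(sI-A)^{-1}$ [HP86]. The same number governs real dynamic perturbations [HP92] and the existence of a quadratic Lyapunov function [KPZ90]. For constant real perturbations there is the formula of Qiu et al. [QBR+95].

Balakrishnan and Vandenberghe [BV03] explain the exactness of the $\mathbf H_\infty$ test by a theorem of alternatives. When the linear matrix inequality (LMI) is infeasible, its dual supplies a complex exponential that violates the gain condition. They also interpret dual variables as Gramians of closed trajectories. A real trajectory obtained from the dual, however, violates the gain condition only on average, while a memoryless perturbation must obey its bound at every instant. This leaves the case of real, memoryless perturbations that are time-varying or nonlinear. It is the absolute stability problem with a single quadratic constraint, $|\dot x-Ax|\le|x|$.

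We prove that this case is undecidable. Hence no effective criterion, whether by LMIs, frequency conditions or other means, is both necessary and sufficient. The proof has three steps.

- The emptiness problem for probabilistic automata is written as a system of polynomial differential equations. Approximate solutions of this system obey a dissipation inequality when the automaton is empty (§3).
- The equations are encoded in *one ellipsoid* in the state space of a bank of linear oscillators. A trajectory can stay on the ellipsoid with a small input only if all the equations nearly hold (§4).
- The constrained system is embedded, with rational data, in an *unstructured* perturbation problem (§5).

Earlier hardness results rely on structure in the uncertainty. Blondel and Tsitsiklis [BT00] used probabilistic automata to prove that boundedness of matrix products is undecidable, and we borrow that starting point. In continuous time, stability under switching among finitely many matrices was shown to be NP-hard in [GO09], and uniform stability was recently shown to be undecidable in [Pre26]. We claim no novelty for the passage from matrix products to a switched flow. In those problems the vertices of a polytope represent the letters of an alphabet. Here the uncertainty set is the full ball of the spectral norm, and only its center can be chosen. Real time-varying stability radii were studied in [CK90, HP92], and their numerical approximation (in discrete time) in [Wir98]. We know of no earlier undecidability result for the unstructured radius.

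Throughout, $j=\sqrt{-1}$, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the induced matrix norm, and $a_+=\max(a,0)$. Inequalities between symmetric matrices refer to the semidefinite order. Trajectories are locally Lipschitz, and differential relations hold almost everywhere.

## 2 Alternatives for robust stability

### 2.1 The complex case

Let $A$ be Hurwitz. The Kalman-Yakubovich-Popov lemma, in the form [BV03, Lemma 1] with $B=I$ and $M=\mathbf{diag}(-I,I)$, says that one and only one of the following holds.

1. There is a $P>0$ with $A^*P+PA+P^2+I<0$.
2. There is a nonzero $x(t)=e^{j\omega t}u$ with $|\dot x-Ax|\le|x|$.

The first statement proves stability whenever $\|\Delta(t)\|\le1$. The second gives a complex $\Delta$ of norm at most one that destroys asymptotic stability.

### 2.2 The real case

By an *automaton* we mean four column-stochastic matrices $M_1,\dots,M_4\in\mathbf Q^{7\times7}$ and a probability vector $\pi\in\mathbf Q^7$. It is *nonempty* if $e_1^TM\pi>1/7$ for some finite product $M$ of the $M_i$, and *empty* otherwise. Emptiness is undecidable [Rot24, Theorem 1(a)]. We allow the product $M=I$. This is harmless, since the version without it reduces to four instances with $\pi$ replaced by $M_i\pi$.

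**Theorem 1** *There are an integer $N$ and an algorithm that converts each automaton into a matrix $A\in\mathbf Q^{N\times N}$ with the following properties.*

1. *If the automaton is empty, every real trajectory with $|\dot x-Ax|\le|x|$ satisfies $|x(t)|\le3|x(0)|$ for all $t\ge0$.*
2. *If the automaton is nonempty, there is a smooth periodic real trajectory with $|\dot x-Ax|<|x|$ for all $t$.*

The proof occupies §§3–5. Our main result follows from it.

**Theorem 2** *For this $N$, each of the following properties of a Hurwitz matrix $A\in\mathbf Q^{N\times N}$ is undecidable.*

- *(a) The system $\dot x=(A+\Delta(t))x$ is exponentially stable for every measurable real $\Delta$ with $\sup_t\|\Delta(t)\|<1$.*
- *(b) All solutions of that system are bounded for every measurable real $\Delta$ with $\sup_t\|\Delta(t)\|\le1$.*
- *(c) The origin of $\dot x=Ax+\phi(x)$ is globally asymptotically stable for every smooth $\phi:\mathbf R^N\to\mathbf R^N$ with $\sup_{x\ne0}|\phi(x)|/|x|<1$.*

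**Proof.** Suppose statement 1 of Theorem 1 applies. Then (b) holds. If $|\dot x-Ax|\le r|x|$ with $r<1$, then $e^{(1-r)t}x(t)$ satisfies the hypothesis of that statement. Hence $|x(t)|\le3e^{-(1-r)t}|x(0)|$, which gives (a) and (c).

Suppose statement 2 applies. By compactness, $|\dot x-Ax|<r|x|$ for some $r<1$. The perturbation $\Delta=(\dot x-Ax)x^T/|x|^2$ refutes (a), and $\Delta+(1-r)I$ refutes (b).

For (c), note that $N\ge3$, so a small $C^1$ change makes the closed curve $x$ an embedded circle and preserves the strict inequality. Define $\phi(x(t))=\dot x(t)-Ax(t)$ on this circle. Extend $\phi$ smoothly to a neighborhood on which $|\phi(x)|<r|x|$, and multiply by a cutoff equal to one on the circle. The resulting system has a periodic orbit, so (c) fails.

Finally, each of (a)–(c) implies that $A$ is Hurwitz, and that property is decidable. The restriction to Hurwitz matrices therefore changes nothing. □

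**Corollary 1** *There is a rational matrix $A$ such that $|\dot x-Ax|\le|x|$ implies $|x(t)|\le3|x(0)|$, but no bounded semialgebraic neighborhood of the origin is forward invariant for these trajectories.*

In particular, this system has no radially unbounded Lyapunov function that is polynomial, polyhedral, or a maximum of finitely many quadratic forms. Appendix A contains the proof.

### 2.3 A convention on constants

The letter $C$ and the symbol $O(\cdot)$ refer to constants that can be computed from the automaton. They arise from norms of rational matrices, from bounds on explicit functions over explicit compact sets, and in one place from the smallest eigenvalue of a positive definite Gram matrix with computable entries.

The exception is the estimates as $\varepsilon\to0$ for a nonempty automaton. Their constants may depend on a product that witnesses nonemptiness, and they are not used in computing $A$.

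## 3 From automata to polynomial equations

### 3.1 The equations

Write $z=(z_1,z_2)\in\mathbf R^7\times\mathbf R^7$. Define

$$E_iz=(z_1,M_iz_1)\quad(1\le i\le4),\qquad E_5z=(z_2,z_2),$$

$$z_*=(\pi,\pi),\qquad \ell(z)=(e_1-\tfrac17\mathbf 1)^Tz_1 .$$

Each $E_i$ is idempotent. Let $\Pi$ range over all products of the $E_i$, including $I$. Each block of $\Pi z$ is a product of the $M_i$ applied to $z_1$ or $z_2$, so $|\ell(\Pi z)|\le\|z\|_1$. Also $E_5E_i(z_1,z_1)=(M_iz_1,M_iz_1)$. Hence the automaton is nonempty if and only if $\ell(\Pi z_*)>0$ for some $\Pi$.

Consider the following equations in $z$ and real scalars $\nu,\alpha,\beta,y,\gamma_1,\dots,\gamma_5$:

$$\begin{aligned}\dot\nu&=0, &\qquad \dot z&=\nu^2(z_*-z)+\sum_i\gamma_i^2(E_iz-z),\\ y&=\nu^4\alpha^3, & 0&=\alpha\,(\alpha^2+\beta^2-\ell(z)).\end{aligned}\tag{1}$$

The parameter $\nu$ sets the speed of the motion. The output $y$ can be nonzero only where $\ell(z)>0$.

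We put (1) in a normal form. Using $4ab=(a+b)^2-(a-b)^2$, introduce auxiliary variables one at a time, each an affine function of earlier variables or the square of an earlier variable. This gives variables $v_1,\dots,v_n$, with $v_1=y$, and equations of two types:

$$v_a^2=v_b,\tag{2}$$

at most one for each $a$, and $m$ equations with rational coefficients

$$\lambda_0+\sum_{a=1}^n(\lambda_av_a+\lambda_a'\dot v_a)=0.\tag{3}$$

We let $v_n$ be a spare variable that occurs in no equation. By keeping terms with zero coefficients, we make $n$ and $m$ independent of the automaton. If $v=O(1)$ and (2)–(3) hold with error $O(e)$, successive substitution shows that (1) holds with error $O(e)$.

### 3.2 Approximate and exact solutions

Define $V(z)=\sup_\Pi\ell(\Pi z)_+$. This function is convex and is 1-Lipschitz for $\|\cdot\|_1$. It satisfies $V(E_iz)\le V(z)$ and $V(z)\ge\ell(z)_+$.

**Lemma 1** *Suppose the automaton is empty. Let $v(t)=O(1)$ satisfy (2)–(3) with error $O(e(t))$, and put $U=V(z)$. Then*

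$$\dot\nu=O(e),\qquad \dot U\le-\nu^2U+Ce,\qquad |v_1|\le C(\nu^4U+e).$$

**Proof.** The first estimate is immediate. Let $f$ be the right-hand side of the equation for $\dot z$. For small $s>0$, the point $z+sf$ is a convex combination of $z$, the $E_iz$, and $z_*$, with weight $s\nu^2$ on $z_*$. Emptiness means $V(z_*)=0$, so $V(z+sf)\le(1-s\nu^2)V(z)$. Since $\dot z=f+O(e)$ and $V$ is Lipschitz, the second estimate follows.

The last equation of (1) gives $|\alpha|^3\le|\alpha|\,\ell(z)_++Ce$, which yields the third estimate. □

**Lemma 2** *Suppose the automaton is nonempty. There is a smooth function $\tilde v(\tau,\nu)$, with a fixed period $\tau_0$ in $\tau$, such that $v(t)=\tilde v(\nu^2t,\nu)$ solves (2)–(3). It satisfies $\tilde v_1=\nu^4\alpha(\tau)^3$ with $\alpha\not\equiv0$. For small $\nu$ we have $|\tilde v|\le B$, where $B$ is computable from the automaton.*

**Proof.** Choose $\Pi=E_{i_k}\cdots E_{i_1}$ with $\ell(\Pi z_*)>0$. Consider

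$$\frac{dz}{d\tau}=z_*-z+\sum_i\hat\gamma_i(\tau)^2(E_i-I)z$$

with smooth periodic $\hat\gamma_i$. The set of pairs of probability vectors is compact, convex and invariant. By Brouwer's theorem it contains a periodic solution.

Let one period consist of a pause of length $\tau_1$, during which all $\hat\gamma_i$ vanish, followed by $k$ successive pulses. The $l$-th pulse is in $\hat\gamma_{i_l}$, has width $1/\tau_1$, and has square integral $\tau_1$. By idempotence,

$$e^{s(E_i-I)}=E_i+e^{-s}(I-E_i).$$

As $\tau_1\to\infty$, the state at the end of the pause tends to $z_*$. By variation of constants, the contribution of the term $z_*-z$ during the pulses tends to zero. The state after the pulses therefore tends to $\Pi z_*$. Fix $\tau_1$ so large that $\ell(z(\tau))>0$ on some interval.

Let $\alpha$ be a small smooth bump supported inside that interval, repeated periodically. Let $\beta$ be smooth and periodic, with $|\beta|\le1$, and equal to $(\ell(z)-\alpha^2)^{1/2}$ on the support of $\alpha$. With $\gamma_i=\nu\hat\gamma_i$, $y=\nu^4\alpha^3$ and $\tau=\nu^2t$, this solves (1).

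For small $\nu$, all scalar variables in (1) lie in $[-1,1]$. The auxiliary variables are explicit polynomials in them, and we take $v_n=0$. This gives $B$. □

## 4 A linear system on an ellipsoid

The next proposition replaces all the nonlinear equations by a single quadratic constraint.

**Proposition 1** *From an automaton one can compute rational matrices $F$, $P=P^T>0$ and $G=G^T$, of a fixed size $n_0$, and a rational $K>0$, with the following properties.*

1. *If the automaton is empty, every real trajectory with $\xi^TP\xi\le1$ satisfies, for all $T>0$,*
$$\int_0^T(\xi^TG\xi)_+\,dt\le K+K\int_0^T\Big(|\dot\xi-F\xi|^2+(1-\xi^TP\xi)^2\Big)dt.\tag{4}$$
2. *If the automaton is nonempty, then along a sequence $\varepsilon\to0$ there are smooth periodic real trajectories with*
$$\xi^TP\xi=1,\qquad\dot\xi-F\xi=O(\varepsilon^3),\qquad\xi^TG\xi=O(\varepsilon^4),$$
*uniformly in $t$, on which the mean of $\xi^TG\xi$ is at least a positive constant times $\varepsilon^4$.*

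### 4.1 Assignment of frequencies

Put $J=2n+m+1$ and $L=2J+n+1$. We introduce complex variables, called *nodes*, each with an integer frequency $\omega(\cdot)$. Conjugation negates a frequency, and frequencies add under multiplication. The nodes are:

- carriers $c_0,\dots,c_L$, with $\omega(c_k)=2k+1$;
- data nodes $d_1,\dots,d_n$, with $\omega(d_a)=2a+1$;
- nodes $h$ and $g$, with $\omega(h)=6L+3$ and $\omega(g)=12L+9$;
- a node $w_f$ with $\omega(w_f)=\omega(g)+\omega(f)-1$ for each $f$ in the list
$$\mathcal F=(c_0,\dots,c_L,\bar d_1,\dots,\bar d_n,h,g).$$

For $k<0$ we write $c_k=\bar c_{-k-1}$, so that $\omega(c_k)=2k+1$ still holds.

Let $q$ be the vector of nodes and $\Omega$ the diagonal matrix of their frequencies. The state is $\xi=(q,q',q'')$, regarded as a real vector. The primes label independent state components, and a primed node has the same frequency as the unprimed one. Define

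$$F\xi=(j\Omega q+q',\ \ j\Omega q'+q'',\ \ j\Omega q'').$$

We use the following quadratic *residuals* $r_i(\xi)$. Within each residual, all monomials have the frequency shown.

| | Residual | Range | Frequency |
|---|---|---|---|
| R1 | $c_1\bar c_0-c_0^2$ | | $2$ |
| R2 | $c_{k+1}c_{k-2}-c_kc_{k-1}$ | $1\le k<L$ | $4k$ |
| R3 | $d_a^2-d_bc_{2a-b}$ | each equation (2) | $4a+2$ |
| R4 | $d_ac_{2s-a}-\bar d_ac_{2s+a+1}$ | $s=n+a$, $1\le a\le n$ | $4s+2$ |
| R5 | $\lambda_0c_0c_{2s}+\sum_a(\lambda_ad_a+\lambda_a'd_a')c_{2s-a}$ | $s=2n+l$, for the $l$-th equation (3) | $4s+2$ |
| R6 | $c_0'c_{2J}$ | | $4J+2$ |
| R7 | $h\bar c_L-c_L^2$ | | $4L+2$ |
| R8 | $g\bar h-hd_1$ | | $6L+6$ |
| R9 | $gf-c_0w_f$ | $f\in\mathcal F$ | $12L+9+\omega(f)$ |

The frequencies $\omega_i$ of the residuals are *distinct positive integers*. Those of R2 are multiples of four. Those of R1 and R3–R7 have the form $4s+2$, with distinct $s$. All of these are less than $6L+6$. Those of R9 exceed $6L+6$, and the members of $\mathcal F$ have distinct frequencies.

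Define $P$ and $G$ by

$$\xi^TP\xi=|\xi|^2+\eta\,\Re\sum_ir_i(\xi),\qquad \xi^TG\xi=2|g|^2-p^2\sum_{f\in\mathcal F}|w_f|^2.$$

Here $\eta$ and $p$ are positive rationals chosen so that $P\ge I/2$ and $p^2(L+2+B^2)\le1/2$. The number $B$ is computed as in Lemma 2, whether or not the automaton is empty.

### 4.2 Proof of the first statement

Let $\xi^TP\xi\le1$ on $[0,T]$. Then $|\xi|^2\le2$.

*Step 1: the ellipsoid controls every residual.* For a fixed state $\xi$,

$$e^{Fs}\xi=\big(e^{j\Omega s}(q+sq'+\tfrac12s^2q''),\ e^{j\Omega s}(q'+sq''),\ e^{j\Omega s}q''\big).$$

The function $s\mapsto(e^{Fs}\xi)^TP(e^{Fs}\xi)-1$ is therefore a linear combination of the functions $s^ke^{j\omega s}$, with $0\le k\le4$ and $\omega\in\{0,\pm\omega_i\}$. Let $\mu(\xi)$ be the Euclidean norm of the coefficient vector.

Because the $\omega_i$ are distinct and positive, the coefficient of $e^{j\omega_is}$ is $\eta r_i(\xi)/2$. The coefficients of $s^4$, $s^2$ and $1$ are

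$$\tfrac14|q''|^2,\qquad |q'|^2+\Re(q^*q'')+|q''|^2,\qquad |\xi|^2-1.$$

It follows that

$$r_i(\xi)=O(\mu),\qquad |q|^2\ge1-C\sqrt\mu.\tag{5}$$

The functions $s^ke^{j\omega s}$ are linearly independent on $[0,1]$. Hence $\mu$ is at most $C$ times the $\mathbf L_2[0,1]$ norm of their combination. Along the trajectory, for $0\le s\le1$ and $t\le T-1$,

$$|\xi(t+s)-e^{Fs}\xi(t)|\le C\int_t^{t+1}|\dot\xi-F\xi|.$$

Consequently

$$\mu(\xi(t))^2\le C\int_t^{t+1}\Big(|\dot\xi-F\xi|^2+(1-\xi^TP\xi)^2\Big).$$

Put $e=\mu(\xi)+|\dot\xi-F\xi|$. Integrating, and using $\mu=O(1)$ for $t>T-1$, we obtain

$$\int_0^Te^2\le C+C\int_0^T\Big(|\dot\xi-F\xi|^2+(1-\xi^TP\xi)^2\Big).\tag{6}$$

*Step 2: a small carrier gives no gain.* Suppose $\xi^TG\xi>0$. Then $|w_f|\le\sqrt2|g|/p$ for all $f$. Since $g\in\mathcal F$, this gives $|q|\le C\max_{f\in\mathcal F}|f|$.

By (5), there are computable $\mu_0,f_0>0$ such that $\mu\le\mu_0$ implies $|f|\ge f_0$ for some $f\in\mathcal F$. In that case R9 gives

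$$f_0|g|\le C\mu+\sqrt2\,|c_0|\,|g|/p.$$

Set $\delta=f_0p/6$. If $|c_0|\le2\delta$, the last term is at most $f_0|g|/2$, so $g=O(\mu)$. The same bound is trivial when $\mu>\mu_0$. Thus

$$(\xi^TG\xi)_+\le Ce^2\qquad\text{whenever }|c_0|\le2\delta.\tag{7}$$

*Step 3: a large carrier can be demodulated.* Consider the times at which $|c_0|>\delta$. For all integers $k$, put

$$\hat c_k=|c_0|\,(c_0/|c_0|)^{2k+1}.$$

The product $\hat c_k\hat c_l$ depends only on $k+l$, and the conjugate of $\hat c_k$ is $\hat c_{-k-1}$.

R1 gives $c_1=\hat c_1+O(e)$. If this estimate holds up to index $k$, then R2 gives $(c_{k+1}-\hat c_{k+1})\hat c_{k-2}=O(e)$. Hence $c_k=\hat c_k+O(e)$ for every carrier.

Define $v_a=\Re(d_a/\hat c_a)$, so that $v=O(1)$. By R4,

$$d_a/\hat c_a=v_a+O(e).$$

By R6, $c_0'=O(e)$, and therefore $\dot c_0=jc_0+O(e)$. It follows that

$$\frac d{dt}|c_0|=O(e),\qquad \frac{d}{dt}\hat c_a=j(2a+1)\hat c_a+O(e).\tag{8}$$

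Since $\dot d_a=j(2a+1)d_a+d_a'+O(e)$, we get $\dot v_a=\Re(d_a'/\hat c_a)+O(e)$.

Now divide R3 by $\hat c_a^2$ and R5 by $\hat c_0\hat c_{2s}$, and take real parts. This shows that $v$ satisfies (2)–(3) with error $O(e)$, so Lemma 1 applies. Finally, R7 gives $|h|=|c_0|+O(e)$, and then R8 gives $|g|=|d_1|+O(e)$. Therefore

$$|g|\le C(\nu^4U+e)\qquad\text{whenever }|c_0|>\delta.\tag{9}$$

*Step 4: a storage function.* Let $\psi$ be the piecewise linear function of $|c_0|$ that is $0$ on $[0,\delta]$ and $1$ on $[2\delta,\infty)$. Put

$$W=\psi^2\nu^6U^2,$$

with $W=0$ and $\psi\nu^4U=0$ where $|c_0|\le\delta$. Then $W$ is a Lipschitz function of $\xi$, and $0\le W\le C$. Lemma 1 and (8), together with the boundedness of $\nu$ and $U$, give

$$\dot W\le-2(\psi\nu^4U)^2+C(\psi\nu^4U)\,e\le-(\psi\nu^4U)^2+Ce^2.$$

By (7) and (9),

$$(\xi^TG\xi)_+\le C\big((\psi\nu^4U)^2+e^2\big).$$

Integrating these two inequalities and applying (6) proves (4). □

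### 4.3 Proof of the second statement

Take $\tilde v$ from Lemma 2 and put $\varepsilon=\nu^2$, with $\tau_0/\varepsilon$ a large multiple of $2\pi$. Define a real vector $\tilde q(\tau)$ of node values by

$$c_k=h=p,\qquad d_a=p\tilde v_a\ \ (a<n),\qquad g=p\tilde v_1,\qquad w_f=gf/p.$$

The spare node $d_n$ is used to keep the norm constant. Let $\hat q$ collect $c_0,\dots,c_L$, $h$ and $d_1,\dots,d_{n-1}$. By the choice of $p$, we have $|\hat q|^2\le1/2$. With the subscript $\tau$ denoting a derivative, set

$$b=(1-|\hat q|^2)^{1/2},\qquad d_n=\big(b^2-\varepsilon^2(|\hat q_\tau|^2+b_\tau^2)\big)^{1/2}.$$

Each $\tau$-derivative of $\tilde q$ is bounded uniformly for small $\varepsilon$. Let

$$\xi(t)=\big(e^{j\Omega t}\tilde q,\ \ \varepsilon e^{j\Omega t}\tilde q_\tau,\ \ \varepsilon^2e^{j\Omega t}\tilde q_{\tau\tau}\big)\Big|_{\tau=\varepsilon t}.$$

This trajectory is periodic and satisfies $\dot\xi-F\xi=O(\varepsilon^3)$. Every residual vanishes on it, so $\xi^TP\xi=|\xi|^2$.

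The nodes $g$ and $w_f$ are $O(\varepsilon^2)$. The choice of $d_n$ therefore gives $|\xi|^2=1+O(\varepsilon^4)$, with time derivative $O(\varepsilon^4)$. Moreover,

$$\xi^TG\xi=|g|^2\Big(2-\sum_{f\in\mathcal F}|f|^2\Big),\qquad |g|^2=p^2\varepsilon^4\alpha(\varepsilon t)^6,$$

and the factor in parentheses lies in $[1/2,2]$ for small $\varepsilon$. Hence $\xi/|\xi|$ has all the required properties. □

## 5 From the ellipsoid to unstructured perturbations

We now prove Theorem 1. Multiplying $F$ by a small positive rational only rescales time, so Proposition 1 remains valid with a new computable $K$. We may therefore assume

$$-P/2\le PF+F^TP\le P/2.$$

Fix a rational $\kappa_0>0$ with $-P/2\le\kappa_0G\le P/2$. The construction depends on a rational $\kappa\in(0,\kappa_0]$, which will be chosen in §5.2.

### 5.1 A rational dilation

**Lemma 3** *Let $N=8n_0$ and $S=\mathbf{diag}(2I_{4n_0},\tfrac12I_{4n_0})$. One can compute $R\in\mathbf Q^{N\times n_0}$ and $\hat F\in\mathbf Q^{N\times N}$ with*

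$$R^TSR=P,\qquad \hat FR=RF,$$

*such that the matrices*

$$A=\hat F-S,\qquad Y=P^{-1}R^TS,\qquad Q=S-Y^T(P+\kappa G)Y$$

*satisfy, along every trajectory $x$,*

$$|\dot x-Ax|^2-|x|^2=\frac d{dt}(x^TSx)+|\dot x-\hat Fx|^2+x^TQx.\tag{10}$$

*The norms of all these matrices have computable bounds independent of $\kappa$.*

**Proof.** Put $H=PF+F^TP-\kappa G$, so that $-P\le H\le P$. The matrices

$$X_1=\tfrac14P+\tfrac16H,\qquad X_2=P-\tfrac23H$$

are rational and positive definite. By an $LDL^T$ factorization and the four-square theorem, $X_i=R_i^TR_i$ with $R_i\in\mathbf Q^{4n_0\times n_0}$. Let $R$ be $R_1$ stacked above $R_2$. Then

$$R^TSR=2X_1+\tfrac12X_2=P,\qquad R^T(S^2-I)R=3X_1-\tfrac34X_2=H.$$

In particular, $YR=I$ and $R^TQR=-\kappa G$.

Put $\Lambda=S^2-I-Q$ and $Z=SRF-\tfrac12\Lambda R$. We have $R^T\Lambda R=PF+F^TP$, so $R^TZ$ is skew-symmetric. The matrix

$$\Sigma=ZY-Y^TZ^T-Y^TR^TZY$$

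is then skew-symmetric and satisfies $\Sigma R=Z$. Define $\hat F=S^{-1}(\tfrac12\Lambda+\Sigma)$. This gives $\hat FR=RF$ and $S\hat F+\hat F^TS=\Lambda$.

Since $\dot x-Ax=(\dot x-\hat Fx)+Sx$,

$$|\dot x-Ax|^2=|\dot x-\hat Fx|^2+\frac d{dt}(x^TSx)+x^T(S^2-\Lambda)x,$$

which is (10). The uniform bounds follow from $\|R\|^2\le2\|P\|$ and the formulas above. □

### 5.2 The empty case

Let $x\not\equiv0$ satisfy $|\dot x-Ax|\le|x|$. Since $|\dot x|\le(\|A\|+1)|x|$, the trajectory never vanishes. Define

$$\rho=(x^TSx)^{1/2},\qquad\sigma=\dot\rho/\rho,\qquad u=(\dot x-\hat Fx)/\rho,$$

$$\xi=Yx/\rho,\qquad\zeta=x/\rho-R\xi.$$

The function $\sigma$ is bounded independently of $\kappa$. Because $R^TS\zeta=0$,

$$D:=\zeta^TS\zeta=1-\xi^TP\xi\in[0,1].$$

Put $\Gamma=(\xi^TG\xi)_+$. Dividing (10) by $\rho^2$ gives

$$2\sigma+|u|^2+D\le\kappa\Gamma.\tag{11}$$

In particular $2\sigma_+\le\kappa\Gamma$, and so $|\sigma|=2\sigma_+-\sigma\le\kappa\Gamma-\sigma$.

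Next, $Y\hat FR=F$ gives

$$\dot\xi-F\xi=Y\hat F\zeta+Yu-\sigma\xi.$$

Since $\sigma$ is bounded and $D\le1$, there is a computable $C_1\ge1$, independent of $\kappa$, such that

$$|\dot\xi-F\xi|^2+D^2\le C_1(|u|^2+D+|\sigma|)\le C_1(2\kappa\Gamma-3\sigma).$$

We now fix $\kappa=\min\{\kappa_0,\,1/(2KC_1)\}$, with $C_1$ taken rational. This completes the computation of $A$, which does not require knowing whether the automaton is empty.

If it is empty, (4) gives

$$\int_0^T\Gamma\le K+\int_0^T\Gamma-3KC_1\int_0^T\sigma.$$

Hence $\int_0^T\sigma\le1/3$, that is, $\rho(T)\le e^{1/3}\rho(0)$. Since $I/2\le S\le2I$,

$$|x(T)|\le2e^{1/3}|x(0)|\le3|x(0)|.$$

### 5.3 The nonempty case

Take $\xi$ from the second statement of Proposition 1, and let $\bar G$ be the mean of $\xi^TG\xi$. Define

$$\sigma=\frac\kappa2(\xi^TG\xi-\bar G),\qquad\rho(t)=\exp\int_0^t\sigma,\qquad x=\rho R\xi.$$

The function $\sigma$ has mean zero, so $x$ is smooth and periodic. Also $\sigma=O(\varepsilon^4)$. By (10),

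$$\frac{|\dot x-Ax|^2-|x|^2}{\rho^2}=2\sigma+|R(\sigma\xi+\dot\xi-F\xi)|^2-\kappa\,\xi^TG\xi=-\kappa\bar G+O(\varepsilon^6).$$

Since $\bar G$ is at least a positive constant times $\varepsilon^4$, the right-hand side is negative for all $t$ once $\varepsilon$ is small. This completes the proof of Theorem 1. □

**Remark 1** Every matrix $A$ constructed here can be destabilized by a constant *complex* perturbation of norm less than one. Let $\xi_0$ be a complex eigenvector of $F$, with eigenvalue $j\omega$, supported on the two real coordinates of $g$. The Hermitian form of (10), applied to $x=e^{j\omega t}R\xi_0$, has right-hand side $-\kappa\,\xi_0^*G\xi_0<0$. The LMI of §2.1 is thus infeasible for empty and nonempty automata alike. The two cases are distinguished by the oscillating terms $\Re\,r_i$, which disappear on averaging. ◇

## 6 Conclusions

For complex unstructured perturbations, semidefinite programming duality settles robust stability. For real time-varying or nonlinear perturbations of gain less than one, we have shown that the question is undecidable, with rational data and in a fixed dimension. Boundedness under gain at most one is also undecidable, and it can hold without any bounded semialgebraic invariant neighborhood of the origin.

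The undecidable question is whether the real time-varying stability radius is *at least* one. We do not prove the same for the question whether it is strictly greater than one, and the result does not prevent approximation of the radius. We have not tried to make $N$ small. The construction also uses a perturbation block of large size, so it does not cover the Lur'e problem with a single scalar nonlinearity.

## A Proof of Corollary 1

The trajectories with $|\dot x-Ax|\le|x|$ are the solutions of the linear systems $\dot x=(A+\Delta(t))x$ with $\|\Delta(t)\|\le1$. Suppose a bounded semialgebraic neighborhood of the origin is forward invariant. By linearity, its closed convex hull $\mathcal K$ is also invariant, and $\mathcal K$ is again semialgebraic.

A compact convex neighborhood $\mathcal K$ of the origin is invariant if and only if

$$y^TAx+|y|\,|x|\le0\tag{12}$$

for every boundary point $x$ and every outer normal $y$ at $x$. Necessity follows by taking $\Delta=yx^T/(|x||y|)$. Conversely, (12) says that the gauge of $\mathcal K$ does not increase along trajectories.

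Fix the number and degrees of the polynomials describing $\mathcal K$, and the Boolean form of the description. The existence of real coefficients for which $\mathcal K$ is a compact convex neighborhood of the origin satisfying (12) is then a first-order sentence over the reals. By Tarski's theorem it is decidable for rational $A$.

Suppose that for every empty automaton the matrix of Theorem 1 admitted such a set. Given an automaton, we could search in parallel through all forms of description for $\mathcal K$ and through all products $M$ for one with $e_1^TM\pi>1/7$. If the automaton is empty, only the first search succeeds. If it is nonempty, only the second succeeds, because the proof of Theorem 2 provides an unbounded trajectory. This would decide emptiness, a contradiction. Hence the matrix of some empty automaton admits no such set, and Theorem 1 gives the bound $|x(t)|\le3|x(0)|$ for it. □
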